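# Short Proofs of Limit Theorems for Semidefinite Programming with a Covariance Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Yiu gave moderate deviations, Cramér-type moderate deviations and a law of the iterated logarithm for a semidefinite program in which a covariance matrix is replaced by a sample covariance. We give short proofs of these theorems under their hypotheses: sub-Gaussian observations, the Slater condition and a finite optimal value, with uniqueness, nondegeneracy, strict complementarity and positive variance where needed. The moderate deviation theorem for the optimal value is derived from duality, one change of measure and Chebyshev's inequality. Cutting the sample in half gives the Cramér-type theorem with relative error $O((1+x^3)/\sqrt N)$ for $0\le x\le N^{1/6}$. The required perturbation results are also proved.

**Keywords:** Change of measure, law of the iterated logarithm, moderate deviations, sample covariance, semidefinite programming.

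## 1 Introduction

Write $\mathbb S^p$ for the space of real symmetric $p\times p$ matrices. Fix $c\in\mathbb R^n$ and $A_1,\dots,A_n\in\mathbb S^p$, and put $\mathcal A(x)=\sum_i x_iA_i$. For a random vector $Y\in\mathbb R^p$ with covariance matrix $\Sigma_0$, consider the semidefinite program

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{subject to }\Sigma_0+\mathcal A(x)\succcurlyeq0.\tag{1.1}$$

Given independent copies $Y_1,\dots,Y_N$ of $Y$ with average $\bar Y$, its sample version is

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{subject to }S+\mathcal A(x)\succcurlyeq0,\qquad S=\frac1{N-1}\sum_{i=1}^N(Y_i-\bar Y)(Y_i-\bar Y)^T.\tag{1.2}$$

We denote the two optimal values by $\vartheta^*$ and $\hat\vartheta_N$, and optimal solutions by $x^*$ and $\hat x_N$.

Shapiro [17] proved central limit theorems for $\hat\vartheta_N$ and $\hat x_N$, and Gao and Yiu [11] then studied rates of convergence. Their proofs use Bernstein's inequality, the Cramér series expansion, the moderate deviation principle for random vectors, and perturbation results from [17] that rest on [4]. They note a second route to their moderate deviation theorem, the delta method of Gao and Zhao [10]. That route needs the vector moderate deviation principle, an extended contraction principle and the first-order perturbation result. For general nonlinear statistics, sharp normal approximations have been obtained from randomized concentration inequalities proved by Stein's method [5], [15], [16].

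We reprove the main moderate deviation theorem of [11], Theorem 2.1, and its companions, Theorems 2.2–2.4, keeping their numbers. As in [11], we linearize. The simplification is that every remainder is controlled by the norm of one normalized sum $G$, after which two short lemmas suffice.

- Lemma 2.1 gives the logarithmic tail of a maximum of linear forms in $G$. It handles both the remainders and the leading terms, so it replaces all three probabilistic tools of [11] listed above. No contraction principle is needed.
- Lemma 2.2 bounds the probability that a quadratic remainder carries the statistic across a threshold. It is proved by conditioning on half of the sample, and it takes the place of a randomized concentration inequality.

Beyond calculus and Chebyshev's inequality, Theorems 2.1 and 2.2 use only semidefinite duality. Theorem 2.3 also uses the scalar Berry–Esseen inequality, and Theorem 2.4 the scalar law of the iterated logarithm.

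Several ingredients are classical. The change of measure is Cramér's [6], and Lemma 2.1 is a known consequence of [8, Theorem 3.7.1] that we prove directly. Shao and Zhou [16] combine a change of measure with a concentration estimate, as we do. A union bound over blocks of the sample, similar to the one in Lemma 2.2, appears in Jirak [13, Section 8]. For the pathwise transfer of a law of the iterated logarithm to optimal values, see [2].

Section 2 contains the theorems and their proofs, and Section 3 treats factor analysis. Appendix A proves the two perturbation results.

Throughout, $A\bullet B=\operatorname{tr}(AB)$, $|\cdot|$ is the Euclidean or Frobenius norm, $\operatorname{vec}$ stacks columns, $A^\dagger$ is the pseudoinverse, and $\Phi$ is the standard normal distribution function. Estimates are asserted for all large $N$. Constants $C$ and implied constants are nonrandom and independent of $N$ and of the threshold $x$. The positive sequence $b_N$ satisfies

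$$b_N\to\infty,\qquad b_N^2/N\to0.\tag{1.3}$$

## 2 Asymptotic behaviors

We use the following conditions, whose terms are defined in Appendix A.

**(A0)** $E\exp\{\epsilon_0|Y|^2\}<\infty$ for some $\epsilon_0>0$.

**(A1)** Problem (1.1) satisfies the Slater condition and $\vartheta^*$ is finite.

**(A2)** Problem (1.1) has a unique solution $x^*$, this point is nondegenerate, and strict complementarity holds.

Let $\operatorname{Sol}(D)$ be the set of dual solutions of (1.1). Under (A1) it is nonempty and compact, so

$$g(H)=\max_{\Lambda\in\operatorname{Sol}(D)}(-\Lambda\bullet H)$$

is Lipschitz and positively homogeneous. Condition (A2) implies (A1) and that $\operatorname{Sol}(D)$ is a singleton. These facts are part of Propositions A.1 and A.2. We allow $\hat\vartheta_N=+\infty$. The estimator $\hat x_N$ is any measurable choice of solution, defined arbitrarily when there is none.

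In the Euclidean space $\mathbb S^p\times\mathbb R^p$, put

$$V_i=Y_i-EY,\quad U_i=V_iV_i^T-\Sigma_0,\quad W_i=(U_i,V_i),\quad G=(U,V)=\frac1{\sqrt N}\sum_{i=1}^NW_i.$$

The $W_i$ are i.i.d. and centered. Under (A0), $Ee^{\epsilon|W_1|}<\infty$ for some $\epsilon>0$. Since $(N-1)S=N\Sigma_0+\sqrt N\,U-VV^T$,

$$\sqrt N(S-\Sigma_0)=U+\frac{U+\sqrt N(\Sigma_0-VV^T)}{N-1}=U+O\Big(\frac{1+|G|^2}{\sqrt N}\Big).\tag{2.1}$$

Let $\Gamma$ be the covariance matrix of $\operatorname{vec}U_1$, and set

$$R_N=\sqrt N(\hat\vartheta_N-\vartheta^*)-g(U).$$

When $\operatorname{Sol}(D)=\{\Lambda_0\}$, write $\lambda_0=\operatorname{vec}\Lambda_0$, $Z_i=-\Lambda_0\bullet U_i$ and $\nu^2=EZ_1^2=\lambda_0^T\Gamma\lambda_0$. In that case

$$R_N=\sqrt N\Big(\hat\vartheta_N-\vartheta^*-\frac1N\sum_{i=1}^NZ_i\Big).$$

The minus sign in $g$ and $Z_i$ is missing in [11]. It is needed: if $p=n=1$ and $A_1=c=1$, then $\Lambda_0=1$ and $\hat\vartheta_N=-S$. It does not affect $\nu$. We also state the assumption $\nu>0$ wherever [11] normalizes by $\nu$.

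### 2.1 Moderate deviations

Assume (A0). Fix $a$ with $E\langle a,W_1\rangle^2=1$, and put $L=\langle a,G\rangle$ and $\psi(s)=\log Ee^{s\langle a,W_1\rangle}$. For $x\ge0$ with $s=x/\sqrt N$ small, define the probability measure

$$dQ=e^{xL-N\psi(s)}\,dP.$$

The density factorizes, so $W_1,\dots,W_N$ remain i.i.d. under $Q$. The function $\psi$ is smooth near $0$, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. Taylor's formula gives

$$\frac{dP}{dQ}=e^{-x^2/2+O(x^3/\sqrt N)}\,e^{-x(L-x)},\tag{2.2}$$

where the first factor is nonrandom, and

$$E_QL=\sqrt N\psi'(s)=x+O(x^2/\sqrt N),\qquad\operatorname{Var}_QL=\psi''(s)=1+O(x/\sqrt N).\tag{2.3}$$

**Lemma 2.1.** *Assume (A0). Let $\mathcal K\subset\mathbb S^p\times\mathbb R^p$ be nonempty and compact, and let $\sigma^2=\max_{a\in\mathcal K}E\langle a,W_1\rangle^2$. If $t_N\to\infty$ and $t_N=o(\sqrt N)$, then*

$$\lim_{N\to\infty}\frac1{t_N^2}\log P\Big(\max_{a\in\mathcal K}\langle a,G\rangle\ge t_N\Big)=-\frac1{2\sigma^2},$$

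*where the limit is $-\infty$ if $\sigma=0$. In particular, there is $\kappa>0$ such that, for every such sequence and all large $N$,*

$$P(|G|\ge t_N)\le e^{-\kappa t_N^2}.\tag{2.4}$$

*Proof.* First let $\mathcal K=\{a\}$. The case $\sigma=0$ is trivial, so by scaling take $\sigma=1$. Let $x\to\infty$ with $x=o(\sqrt N)$, and fix $0<\epsilon<1$. By (2.3) and Chebyshev's inequality, $Q(|L-x|\le\epsilon x)\to1$. Integrating (2.2) over $\{L\ge x\}$ and over $\{|L-x|\le\epsilon x\}$ gives

$$P(L\ge x)\le e^{-x^2/2+o(x^2)},\qquad P(L\ge(1-\epsilon)x)\ge e^{-x^2/2-\epsilon x^2+o(x^2)}.$$

Take $x=t_N$ in the first bound and $x=t_N/(1-\epsilon)$ in the second, and let $\epsilon\to0$.

For general $\mathcal K$, a point of maximal variance gives the lower bound. For the upper bound, cover $\mathcal K$ by finitely many small cubes, each meeting $\mathcal K$, whose vertices $a$ all satisfy $E\langle a,W_1\rangle^2\le\sigma^2+\epsilon$. The maximum of a linear form over $\mathcal K$ is at most its maximum over these vertices. Apply the union bound and let $\epsilon\to0$. The unit ball gives (2.4). $\square$

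**Theorem 2.1.** *Assume (A0) and (A1).*

*(1) For every $\epsilon>0$,*

$$\lim_{N\to\infty}\frac1{b_N^2}\log P\Big(\frac{\sqrt N}{b_N}\big|\hat\vartheta_N-\vartheta^*-g(S-\Sigma_0)\big|\ge\epsilon\Big)=-\infty\tag{2.5}$$

*and*

$$\lim_{N\to\infty}\frac1{b_N^2}\log P(|R_N|\ge\epsilon b_N)=-\infty.\tag{2.6}$$

*(2) If $\operatorname{Sol}(D)=\{\Lambda_0\}$ and $\nu>0$, then for every $x>0$ and either sign,*

$$\lim_{N\to\infty}\frac1{b_N^2}\log P\Big(\pm\frac{\sqrt N}{\nu b_N}(\hat\vartheta_N-\vartheta^*)\ge x\Big)=-\frac{x^2}2.\tag{2.7}$$

*Proof.* (1) Fix $M>0$. On $\{|G|\le Mb_N\}$, the error term in (2.1) is $o(b_N)$, and $|S-\Sigma_0|=O(b_N/\sqrt N)\to0$. By Proposition A.1, uniformly on this event,

$$\sqrt N(\hat\vartheta_N-\vartheta^*)=\sqrt N\,g(S-\Sigma_0)+o(b_N)=g(U)+o(b_N).\tag{2.8}$$

For large $N$, the events in (2.5) and (2.6) therefore lie in $\{|G|>Mb_N\}$. By (2.4), both upper limits are at most $-\kappa M^2$. Let $M\to\infty$.

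(2) For $0<\epsilon<\nu x$, the probability in (2.7) lies between

$$P\big(\pm g(U)\ge(\nu x+\epsilon)b_N\big)-P(|R_N|\ge\epsilon b_N)$$

and

$$P\big(\pm g(U)\ge(\nu x-\epsilon)b_N\big)+P(|R_N|\ge\epsilon b_N).$$

Here $\pm g(U)$ is a linear form in $G$ of variance $\nu^2$. By Lemma 2.1 and (2.6), the logarithms of these two bounds, divided by $b_N^2$, tend to $-(\nu x+\epsilon)^2/(2\nu^2)$ and $-(\nu x-\epsilon)^2/(2\nu^2)$. Let $\epsilon\to0$. $\square$

**Remark 2.1.** Lemma 2.1 applies to $g(U)$ even if the dual solution is not unique. So under (A0) and (A1), the same proof gives (2.7) for the sign $+$ with $\nu^2=\max_{\Lambda\in\operatorname{Sol}(D)}E(\Lambda\bullet U_1)^2$, provided this is positive.

For the optimal solution, let $J$ be the matrix of Proposition A.2 and put $X_i=J^T\operatorname{vec}U_i$.

**Theorem 2.2.** *Assume (A0) and (A2).*

*(1) For every $\epsilon>0$,*

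$$\lim_{N\to\infty}\frac1{b_N^2}\log P\Big(\frac{\sqrt N}{b_N}\Big|\hat x_N-x^*-\frac1N\sum_{i=1}^NX_i\Big|\ge\epsilon\Big)=-\infty.$$

*(2) For every $r>0$,*

$$\lim_{N\to\infty}\frac1{b_N^2}\log P\Big(\frac{\sqrt N}{b_N}|\hat x_N-x^*|\ge r\Big)=-\inf_{|z|\ge r}I(z),$$

*where $I(z)=\sup_{\alpha\in\mathbb R^n}\{\alpha^Tz-\frac12\alpha^TJ^T\Gamma J\alpha\}$.*

*Proof.* (1) By (2.1) and Proposition A.2, $\sqrt N(\hat x_N-x^*)=J^T\operatorname{vec}U+o(b_N)$ uniformly on $\{|G|\le Mb_N\}$. Apply (2.4) and let $M\to\infty$.

(2) Lemma 2.1 applies to $|J^T\operatorname{vec}U|=\max_{|\alpha|=1}\alpha^TJ^T\operatorname{vec}U$, with $\sigma^2$ the largest eigenvalue of $J^T\Gamma J$. The two-sided bound used for (2.7) then gives the limit $-r^2/(2\sigma^2)$. If $\sigma>0$, then $I(z)\ge|z|^2/(2\sigma^2)$, with equality on the top eigenspace. If $\sigma=0$, then $I(z)=\infty$ for $z\ne0$. In both cases the limit is the stated one. $\square$

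### 2.2 Cramér-type moderate deviations

We use the Berry–Esseen inequality [14, Chapter V] in the following form. Consider $m$ i.i.d. real variables with variance $\tau^2>0$ and third absolute central moment $\beta$. On every interval, the law of their sum differs from the normal law with the same mean and variance by at most $C_0\beta/(\tau^3\sqrt m)$, where $C_0$ is absolute.

Keep $a$, $L$ and $Q$ from Section 2.1. Let $0\le x\le N^{1/6}$ and put

$$\delta=\frac{1+x^2}{\sqrt N}.$$

The exponential moment of $W_1$ gives $E_Q|W_1|^3=O(1)$ and $|E_QW_1|=O(x/\sqrt N)$.

**Lemma 2.2.** *Assume (A0) and fix $B>0$. Uniformly for $0\le x\le N^{1/6}$, the event*

$$\mathcal E=\big\{|L-x|\le B(1+|G|^2)/\sqrt N\big\}$$

*satisfies $Q(\mathcal E)=O(\delta)$.*

*Proof.* Write $G=G'+G''$ and $L=L'+L''$, separating the first $\lfloor N/2\rfloor$ summands from the rest. Since $|G|^2\le4\max(|G'|^2,|G''|^2)$, the event $\mathcal E$ lies in the union of

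$$\mathcal E'=\big\{|L''+L'-x|\le B(1+4|G'|^2)/\sqrt N\big\}$$

and the same event with the halves exchanged.

Given the first half of the sample, $\mathcal E'$ requires $L''$ to lie in a fixed interval. By (2.3), $\operatorname{Var}_QL''\ge1/4$. The Berry–Esseen inequality therefore bounds the $Q$-probability that $L''$ lies in an interval of length $\ell$ by $C(\ell+N^{-1/2})$. Hence

$$Q(\mathcal E')\le\frac{C(1+E_Q|G'|^2)}{\sqrt N}\le\frac{C\big(1+E_Q|W_1|^2+N|E_QW_1|^2\big)}{\sqrt N}=O(\delta).$$

For the other event, condition on the second half. $\square$

**Theorem 2.3.** *Assume (A0) and (A2).*

*(1) For every $\epsilon>0$,*

$$\limsup_{N\to\infty}\frac1{N^{1/3}}\log P\big(|R_N|\ge\epsilon N^{-1/6}\big)<0.$$

*(2) If $\nu>0$, then for either sign, uniformly for $0\le x\le N^{1/6}$,*

$$\frac{P\big(\pm\sqrt N(\hat\vartheta_N-\vartheta^*)\ge\nu x\big)}{1-\Phi(x)}=1+O\Big(\frac{1+x^3}{\sqrt N}\Big).\tag{2.9}$$

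*Proof.* Fix $M>0$ and let $\Omega_M=\{|G|\le MN^{1/6}\}$. On this event $|G|\le\sqrt N$ for large $N$, so (2.1) gives $\sqrt N|S-\Sigma_0|\le C(1+|G|)$. By Proposition A.2, (2.1) and (2.4), there is a constant $B$, independent of $M$, such that for large $N$

$$|R_N|\le\frac{B(1+|G|^2)}{\sqrt N}\ \text{ on }\Omega_M,\qquad P(\Omega_M^c)\le e^{-\kappa M^2N^{1/3}}.\tag{2.10}$$

(1) Choose $M$ with $BM^2<\epsilon$. Then $|R_N|<\epsilon N^{-1/6}$ on $\Omega_M$ for large $N$, and (2.10) gives the claim.

(2) Choose $M$ with $\kappa M^2=1$. Put $T=\pm\sqrt N(\hat\vartheta_N-\vartheta^*)/\nu$, and choose $a$ so that $L=\pm g(U)/\nu$. Let $\mathcal E$ be the event of Lemma 2.2 with constant $B/\nu$.

On $\Omega_M$, if exactly one of $T\ge x$ and $L\ge x$ holds, then $|L-x|\le|T-L|$, so $\mathcal E$ occurs. On $\Omega_M\cap\mathcal E$ we have $x|L-x|\le B(1+M^2)/\nu$, so (2.2) gives $dP/dQ\le Ce^{-x^2/2}$. Since $x^2\le N^{1/3}$,

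$$|P(T\ge x)-P(L\ge x)|\le Ce^{-x^2/2}Q(\mathcal E)+e^{-N^{1/3}}=O(\delta e^{-x^2/2}).\tag{2.11}$$

It remains to carry out Cramér's computation for $L$. By the Berry–Esseen inequality and (2.3), the $Q$-law of $L-x$ is within $O(\delta)$ of the standard normal law on every interval. The function $f(u)=e^{-xu}1_{\{u\ge0\}}$ takes values in $[0,1]$, and each set $\{f>y\}$ is an interval. Integrating over $0<y<1$ gives

$$E_Qf(L-x)=\int f\,d\Phi+O(\delta)=e^{x^2/2}(1-\Phi(x))+O(\delta).$$

By (2.2) and (2.11),

$$P(T\ge x)=e^{O(x^3/\sqrt N)}(1-\Phi(x))+O(\delta e^{-x^2/2}).$$

Finally, $e^{-x^2/2}\le C(1+x)(1-\Phi(x))$ and $(1+x)\delta\le C(1+x^3)/\sqrt N$. This proves (2.9). $\square$

**Remark 2.2.** The rate in (2.9) is the one stated in [11], for $x=o(N^{1/6})$. The argument there cuts off $R_N$ at the fixed level $\epsilon N^{-1/6}$, and its last estimate has $N^{1/3}$ in place of $\sqrt N$. Lemma 2.2 reaches the stated rate by keeping the bound on $R_N$ random.

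### 2.3 A law of the iterated logarithm

The Hartman–Wintner theorem [12] states that centered i.i.d. real variables $\eta_i$ of finite variance $\tau^2$ satisfy

$$\limsup_{N\to\infty}\frac{\pm\sum_{i\le N}\eta_i}{\sqrt{2N\log\log N}}=\tau\quad\text{a.s.}$$

With (2.8) in hand no tail estimate is needed, so the hypotheses (A0) and (A2) of [11] can be weakened.

**Theorem 2.4.** *Assume $E|Y|^4<\infty$, (A1), $\operatorname{Sol}(D)=\{\Lambda_0\}$ and $\nu>0$. Then, for either sign,*

$$\limsup_{N\to\infty}\ \pm\sqrt{\frac N{2\nu^2\log\log N}}\,(\hat\vartheta_N-\vartheta^*)=1\quad a.s.\tag{2.12}$$

*Proof.* Take $b_N=\sqrt{2\log\log N}$. By the Hartman–Wintner theorem for each coordinate of $W_i$, there is $M$ such that almost surely $|G|\le Mb_N$ for all large $N$. The estimate (2.8) is deterministic and does not use (A0). Hence $R_N=o(b_N)$ almost surely. Now apply the Hartman–Wintner theorem to the $Z_i$. $\square$

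## 3 Factor analysis

Minimum trace factor analysis is the following case of (1.1):

$$\min_{x\in\mathbb R^p}\ \sum_ix_i\quad\text{subject to }\Sigma_0+\operatorname{diag}(x)\succcurlyeq0.\tag{3.1}$$

Large $x_i$ give strict feasibility. Feasibility forces $x_i\ge-(\Sigma_0)_{ii}$, so the minimum is attained and (A1) holds. A dual solution $\Lambda$ has unit diagonal. By complementarity, any two primal solutions $x,x'$ satisfy $\operatorname{diag}(x-x')\Lambda=0$, so the solution $x^*$ is unique. Section 2 therefore gives the application in [11].

**Theorem 3.1.** *In problem (3.1), assume (A0), nondegeneracy of $x^*$ and strict complementarity. Then the conclusions of Theorem 2.2 hold. If also $\nu>0$, then (2.9) holds uniformly for $0\le x\le N^{1/6}$, and (2.12) holds.*

## A Differentiability of the optimal value and the optimal solution

For $\Sigma\in\mathbb S^p$, let $\vartheta(\Sigma)$ be the value of (1.1) with $\Sigma$ in place of $\Sigma_0$. Put $\mathcal A^*\Lambda=(\Lambda\bullet A_i)_{i\le n}$. The dual problem is

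$$\max\ (-\Lambda\bullet\Sigma)\quad\text{subject to }\Lambda\succcurlyeq0,\quad\mathcal A^*\Lambda=c.\tag{A.1}$$

Its feasible set does not depend on $\Sigma$. For every dual feasible $\Lambda$ and every $x$,

$$c^Tx+\Lambda\bullet\Sigma=\Lambda\bullet(\Sigma+\mathcal A(x)).\tag{A.2}$$

For feasible $x$ this gap is nonnegative, and it vanishes exactly when $\Lambda(\Sigma+\mathcal A(x))=0$.

The *Slater condition* means that $\Sigma+\mathcal A(x)$ is positive definite for some $x$. We use the duality theorem [3, Chapter 2]: if the Slater condition holds and $\vartheta(\Sigma)$ is finite, then (A.1) has a solution and its value is $\vartheta(\Sigma)$.

### A.1 The first-order expansion

The next result is Proposition 3 of [17]. The proof is Danskin's comparison of maximizers [7].

**Proposition A.1.** *Under (A1), $\operatorname{Sol}(D)$ is nonempty and compact, and*

$$\vartheta(\Sigma_0+\Delta)=\vartheta^*+g(\Delta)+o(|\Delta|)\quad\text{as }\Delta\to0.$$

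*Proof.* By duality there is $\Lambda_0\in\operatorname{Sol}(D)$. Choose $x^\circ$ and $\alpha>0$ such that $\Sigma+\mathcal A(x^\circ)\succcurlyeq\alpha I_p$ for all $\Sigma=\Sigma_0+\Delta$ near $\Sigma_0$. Since $\vartheta(\Sigma)\ge-\Lambda_0\bullet\Sigma$, the duality theorem applies at $\Sigma$. By (A.2), every dual solution $\Lambda_\Sigma$ at $\Sigma$ satisfies

$$\alpha\operatorname{tr}\Lambda_\Sigma\le c^Tx^\circ+\Lambda_\Sigma\bullet\Sigma\le c^Tx^\circ+\Lambda_0\bullet\Sigma.$$

So these solutions are uniformly bounded, and the closed set $\operatorname{Sol}(D)$ is compact. By the second inequality, their limit points as $\Delta\to0$ lie in $\operatorname{Sol}(D)$. Thus $\operatorname{dist}(\Lambda_\Sigma,\operatorname{Sol}(D))\to0$. Using the solutions of each dual problem as feasible points of the other gives

$$g(\Delta)\le\vartheta(\Sigma)-\vartheta^*\le-\Lambda_\Sigma\bullet\Delta\le g(\Delta)+|\Delta|\operatorname{dist}(\Lambda_\Sigma,\operatorname{Sol}(D)).\qquad\square$$

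### A.2 Expansions with a quadratic remainder

Let $\Upsilon_0=\Sigma_0+\mathcal A(x^*)$ have rank $k$. The point $x^*$ is *nondegenerate* if

$$\mathcal A(\mathbb R^n)+\{B\Upsilon_0+\Upsilon_0B^T:B\in\mathbb R^{p\times p}\}=\mathbb S^p.\tag{A.3}$$

*Strict complementarity* means that some $\Lambda_0\in\operatorname{Sol}(D)$ has rank $p-k$.

The next result supplies what we need from Theorem 1 of [17]. We apply the implicit function theorem to the optimality equations, following Alizadeh, Haeberly and Overton [1] and Freund and Jarre [9]. The square-root step is standard in semidefinite complementarity; compare [18].

**Proposition A.2.** *Assume (A2). Then (A1) holds and $\operatorname{Sol}(D)=\{\Lambda_0\}$. For $\Sigma=\Sigma_0+\Delta$ near $\Sigma_0$, the primal problem has a unique solution $\bar x(\Sigma)$, and there is a $p^2\times n$ matrix $J$ such that*

$$\bar x(\Sigma)=x^*+J^T\operatorname{vec}\Delta+O(|\Delta|^2),\qquad\vartheta(\Sigma)=\vartheta^*-\Lambda_0\bullet\Delta+O(|\Delta|^2).\tag{A.4}$$

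*Moreover, as in [11] and [17], $J^T\operatorname{vec}\Delta$ is the unique solution of*

$$\min_{h\in\mathbb R^n}\operatorname{tr}(\Lambda_0H\Upsilon_0^\dagger H)\quad\text{subject to }\Lambda_0H\Lambda_0=0,\qquad\text{where }H=\mathcal A(h)+\Delta.\tag{A.5}$$

*Proof.* By (A.3), write $I_p=\mathcal A(h)+B\Upsilon_0+\Upsilon_0B^T$. Then

$$\Upsilon_0+t\mathcal A(h)=(I_p-tB)\Upsilon_0(I_p-tB)^T+tI_p+O(t^2)$$

is positive definite for small $t>0$. So (A1) holds, and duality gives $\Lambda_0\Upsilon_0=0$. Choose an orthonormal basis in which $\Upsilon_0=\operatorname{diag}(u_i)$ and $\Lambda_0=\operatorname{diag}(l_i)$, with $u_i>0=l_i$ for $i\le k$ and $l_i>0=u_i$ for $i>k$. Uniqueness of $x^*$ has the following consequence:

$$\text{if }\mathcal A(h)\text{ vanishes outside the leading }k\times k\text{ block, then }h=0.\tag{A.6}$$

Indeed, $x^*+th$ is then feasible for small $t$, and $c^Th=\Lambda_0\bullet\mathcal A(h)=0$.

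*The optimality equations.* Consider the square polynomial system in $(x,\Lambda)\in\mathbb R^n\times\mathbb S^p$

$$\mathcal A^*\Lambda=c,\qquad\Upsilon\Lambda+\Lambda\Upsilon=0,\qquad\text{where }\Upsilon=\Sigma+\mathcal A(x).\tag{A.7}$$

Let $(h,K)$ lie in the kernel of its Jacobian at $(x^*,\Lambda_0)$, for $\Sigma=\Sigma_0$. With $H=\mathcal A(h)$, this means

$$\mathcal A^*K=0,\qquad(l_i+l_j)H_{ij}+(u_i+u_j)K_{ij}=0\quad\text{for all }i,j.\tag{A.8}$$

The two coefficients are nonnegative and not both zero, so $H_{ij}K_{ij}\le0$. These products sum to $h^T\mathcal A^*K=0$. Hence each product vanishes, and so do both terms of each entrywise equation in (A.8).

The vanishing of the first terms gives $h=0$, by (A.6). The vanishing of the second gives $K\Upsilon_0=0$. Then $K$ is orthogonal to both summands in (A.3), so $K=0$. By the implicit function theorem, (A.7) has a locally unique solution $(\bar x(\Sigma),\Lambda(\Sigma))$, smooth in $\Sigma$ near $\Sigma_0$.

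*Optimality.* Along this solution, $\Upsilon+\Lambda$ is positive definite by continuity, and $(\Upsilon+\Lambda)^2=(\Upsilon-\Lambda)^2$ by (A.7). Thus $\Upsilon+\Lambda$ is the positive square root of $(\Upsilon-\Lambda)^2$, so it dominates $\pm(\Upsilon-\Lambda)$. Hence $\Upsilon,\Lambda\succcurlyeq0$. Taking the trace in (A.7) shows that the gap (A.2) vanishes, so the pair is optimal.

The optimal primal–dual pairs form a convex set, and all of them solve (A.7). Local uniqueness therefore makes this set a single point. Now (A.4) is Taylor's formula for $\bar x$ and for $\vartheta=c^T\bar x$, whose derivative is given by Proposition A.1.

*Identification of $J$.* Let $(h,K)$ now be the derivative of the solution in the direction $\Delta$. It satisfies (A.8) with $H=\mathcal A(h)+\Delta$. Thus

$$H_{ij}=0\ \ (i,j>k),\qquad K_{ij}=0\ \ (i,j\le k),\qquad K_{ij}=-l_jH_{ij}/u_i\ \ (i\le k<j).$$

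The first relation is the constraint in (A.5). The objective there is $q(H)=\sum_{i\le k<j}l_jH_{ij}^2/u_i$. If $h+h'$ is also feasible, then $H'=\mathcal A(h')$ has $H'_{ij}=0$ for $i,j>k$. Since $\mathcal A^*K=0$,

$$q(H+H')=q(H)-K\bullet H'+q(H')=q(H)+q(H').$$

By (A.6), $q(H')>0$ unless $h'=0$. So $h$ is the unique solution of (A.5). $\square$

## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8:746–768, 1998.

[2] D. Banholzer, J. Fliege and R. Werner. On rates of convergence for sample average approximations in the almost sure sense and in mean. *Math. Program.*, 191:307–345, 2022.

[3] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, Philadelphia, 2001.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

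[5] L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13:581–599, 2007.

[6] H. Cramér. Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.*, 736:5–23, 1938.

[7] J. M. Danskin. The theory of max-min, with applications. *SIAM J. Appl. Math.*, 14:641–664, 1966.

[8] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edition. Springer, New York, 1998.

[9] R. W. Freund and F. Jarre. A sensitivity result for semidefinite programs. *Oper. Res. Lett.*, 32:126–132, 2004.

[10] F. Gao and X. Zhao. Delta method in large deviations and moderate deviations for estimators. *Ann. Statist.*, 39:1211–1240, 2011.

[11] M. Gao and K. F. C. Yiu. Asymptotic behaviors of semidefinite programming with a covariance perturbation. *Optim. Lett.*, 13:1631–1649, 2019. Our comments on its formulas refer to the authors' manuscript.

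[12] P. Hartman and A. Wintner. On the law of the iterated logarithm. *Amer. J. Math.*, 63:169–176, 1941.

[13] M. Jirak. Optimal nonuniform Berry-Esseen bound with sharp weak dependence. arXiv:2612.00524, 2026.

[14] V. V. Petrov. *Sums of Independent Random Variables*. Springer, New York, 1975.

[15] I. Pinelis and R. Molzon. Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. *Electron. J. Stat.*, 10:1001–1063, 2016.

[16] Q.-M. Shao and W.-X. Zhou. Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli*, 22:2029–2079, 2016.

[17] A. Shapiro. Statistical inference of semidefinite programming. *Math. Program.*, 174:77–97, 2019.

[18] P. Tseng. Merit functions for semi-definite complementarity problems. *Math. Program.*, 83:159–185, 1998.
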